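# The complexity of lifted cover inequality separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan et al. (Oper. Res. Lett. 23 (1998) 35–40) showed that cover inequalities can be separated from an extreme point of a linear programming relaxation in linear time if the number of rows is constant. We show that for sequentially lifted cover inequalities, with up- and down-lifting allowed in any order, the same problem is $\Sigma_2^p$-complete with 13 rows. Unless the polynomial hierarchy collapses, separating these cuts is therefore harder than solving the integer program. With unary coefficients the problem is NP-complete. If the number of rows is unrestricted, it is strongly NP-complete even for up-lifting alone.

*Keywords:* Integer programming; Lifted cover inequalities; Separation problem; Polynomial hierarchy

## 1. Introduction

Cutting plane algorithms rest on the expectation that finding a cut is no harder than solving the problem to be cut. For binary integer programs the standard example is the algorithm of Crowder et al. [5], which finds a minimal cover of one row and strengthens its inequality by lifting. They conjectured that a violated cover can be found in polynomial time.

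Ferreira [8] and Klabjan et al. [14] showed that this task is NP-hard. Klabjan et al. also showed how much of the conjecture survives. An extreme point of a relaxation with few rows has few fractional components, and for a constant number of rows they separate it in linear time. Del Pia et al. [6] obtained polynomial algorithms in the same setting for extended cover and weight inequalities.

The cuts that are actually added, however, are the lifted ones. Gu et al. [11] proved that their separation problem is NP-hard, and it is sometimes quoted as NP-complete, see e.g. [7]. We determine its complexity. It is $\Sigma_2^p$-complete, and it remains so in the very setting in which covers can be separated in linear time. We know of no earlier result that places the separation problem for a classical family of cuts on the second level of the polynomial hierarchy.

We consider the binary integer program $\max\{cx: Ax\le d,\ x\in\{0,1\}^n\}$, with $A$ and $d$ nonnegative and integral, and its relaxation

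$$\max\{cx:\ Ax\le d,\ 0\le x\le 1\}. \tag{1}$$

Let $ax\le b$ be a row and $N$ its support. We assume $a_j\le b$ for all $j$, since otherwise $x_j$ can be deleted. Put $X=\{x\in\{0,1\}^N: ax\le b\}$ and $P=\operatorname{conv}X$. We identify a set $S$ with its incidence vector $\chi^S$ and write $a(S)=\sum_{j\in S}a_j$. A *cover* is a set $C$ with $a(C)>b$.

Sequential lifting is defined as in [4, 10]. Choose a minimal cover $C$, a nonempty subset $C_1\subseteq C$, and an order of $N$ that begins with $C_1$. Let $X_k$ consist of the points of $X$ that agree with $\chi^C$ after the first $k$ positions. Start with

$$\sum_{j\in C_1}x_j\le |C_1|-1,$$

which is valid for $X_{|C_1|}$. Suppose that an inequality with right-hand side $\pi_0$ has been obtained for $X_{k-1}$, and let $j$ be the $k$th item. Let $\zeta$ be the maximum of the left-hand side over $X_k\setminus X_{k-1}$. Only orders for which this set is always nonempty are allowed.

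- If $j\notin C$, then $x_j$ is *up-lifted*: it receives the coefficient $\pi_0-\zeta$.
- If $j\in C$, then $x_j$ is *down-lifted*: it receives the coefficient $\zeta-\pi_0$, and the right-hand side becomes $\zeta$.

The final inequality is a *lifted cover inequality* (LCI). It is *simple* if $C_1=C$. Some authors only require that $C_1$ be a minimal cover once $C\setminus C_1$ is fixed to 1. Our proofs hold under either convention.

**Problem LSP**

*Input:* $(A,d,c)$ and an optimal extreme point $x^*$ of (1).

*Output:* Does some row of $(A,d)$ have an LCI that is violated by $x^*$?

We show in Section 2 that LSP is $\Sigma_2^p$-complete with 13 rows, and NP-complete with 13 rows and unary coefficients. Hence, unless NP = coNP, exact separation cannot be written in polynomial time as a mixed integer program. It also follows that optimizing over all LCIs of a single knapsack is $\Sigma_2^p$-hard, although the decision version of the knapsack problem is in NP.

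In Section 3 we show that separating simple LCIs is strongly NP-complete when the number of rows is unrestricted. We are not aware of an earlier result that excludes a pseudo-polynomial algorithm for either class. In Section 4 we observe that, for a constant number of rows, the larger class of all facets of $P$ can be separated in quadratic time. All of these results concern exact sequential lifting in a single row.

Some related questions about a *given* inequality or order have been settled before. Zemel [18] computes a simple LCI from its cover and order in $O(n^2)$ time. Chen and Dai [4] show that this computation is NP-hard once down-lifting is allowed. We use their idea that alternating the two kinds of lifting creates exponentially large coefficients. Hartvigsen and Zemel [12] and Chen and Zhu [3] study the recognition of lifted inequalities and of facets. In LSP the cover and the order are free, so the main difficulty is to control all of them at once.

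## 2. The separation problem LSP is $\Sigma_2^p$-complete

We first describe LCIs by their tight points. Fix $C$, $C_1$ and an order. A *witness* for item $j$ and an inequality $\pi x\le\pi_0$ is a point of $X$ that satisfies $\pi x=\pi_0$, differs from $\chi^C$ in coordinate $j$, and agrees with $\chi^C$ in all later coordinates.

**Proposition 1.** *An inequality $\pi x\le\pi_0$ is the LCI defined by $C$, $C_1$ and the order if and only if it is valid for $X$, $\pi_j=1$ for $j\in C_1$, $\pi(C)=\pi_0+1$, and every item has a witness. The coefficients of an LCI are integers between $0$ and $n2^n$.*

**Proof.** The two equality conditions say that fixing the variables outside $C_1$ as in $\chi^C$ gives the starting inequality. The set $C\setminus\{j\}$ is then a witness for $j\in C_1$.

After a lifting step, fixing the new variable as in $\chi^C$ gives back the previous inequality. Subject to this, the lifting coefficient is the only one that makes the inequality valid for $X_k$ and tight at a point of $X_k\setminus X_{k-1}$. The first claim follows by induction on $k$.

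In an up-lifting step, setting $x_j=0$ in a maximizer gives a point of $X_{k-1}$, so $\zeta\le\pi_0$. In a down-lifting step, setting $x_j=0$ in a tight point of $X_{k-1}$ shows that $\zeta\ge\pi_0$. Thus all coefficients are nonnegative integers. Both $\zeta$ and $\pi_0$ lie between 0 and the sum of the earlier coefficients, so this sum at most doubles in each step. □

Our reduction starts from the following problem. Similar two-level subset sum problems are studied in [1, 2].

**Problem SSA** (subset sum avoidance)

*Input:* Integers $s>t>0$ and $1\le w_j\le s$ for $j\in J$.

*Output:* Is there a set $D\subseteq J$ with $w(D)=s$ such that no subset of $D$ has sum $t$?

**Proposition 2.** *SSA is $\Sigma_2^p$-hard. It is NP-hard when the numbers are given in unary.*

**Proof.** Let $\psi$ be a 3-CNF formula on two sets of variables $Y$ and $Z$. It is $\Sigma_2^p$-complete to decide whether some assignment to $Y$ has no satisfying extension to $Z$ [16, 17]. Add two slack variables per clause to $Z$. A clause is satisfied exactly when its slack variables can be set so that its true literals and true slack variables number 3.

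We use decimal numbers with one digit for each clause, one digit for each variable, and a second digit for each variable in $Y$. Let $\delta_i$ and $\delta_i'$ be the powers of ten belonging to variable $i$. For $e\in\{0,1\}$, let $v_i^e$ have a 1 in the digit of each clause to whose count variable $i$ contributes when it has value $e$. The items are

$$\delta_i+v_i^0,\ \ \delta_i+v_i^1\quad(i\in Y\cup Z),\qquad \delta_i'+v_i^0,\ \ \delta_i'+v_i^1\quad(i\in Y).$$

No carries occur when items are added. Let $t$ have a 3 in each clause digit, a 1 in each digit $\delta_i$, and zeros elsewhere. Let

$$s=\sum_{i\in Y}(\delta_i+\delta_i')+2\sum_{i\in Z}\delta_i+\sum_{i\in Y\cup Z}(v_i^0+v_i^1).$$

A set $D$ with sum $s$ contains both items of each $i\in Z$ and exactly one item $\delta_i+v_i^e$ for each $i\in Y$. It therefore defines an assignment to $Y$. Every assignment arises in this way, since $\delta_i+v_i^e$ can be accompanied by $\delta_i'+v_i^{1-e}$. A subset of $D$ with sum $t$ uses no primed item and one item for each variable. So it exists exactly when the assignment has a satisfying extension. This proves the first claim.

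For the second, let $(V,E)$ be a graph with $V=\{1,\dots,\nu\}$, and let $1\le k\le\nu$. Put $\sigma_i=2\nu i^2+i$, $S=\sum_i\sigma_i$ and $H=2S$, and define

$$w_i=H+\sigma_i\ \ (i\in V),\qquad w_{uv}=(\nu+3)H-\sigma_u-\sigma_v\ \ (uv\in E),\qquad t=(\nu+5)H. \tag{2}$$

All vertices together have sum less than $t$, and any two edges have sum greater than $t$. Hence a subset of $V\cup E$ with sum $t$ contains exactly one edge $uv$. It must then contain exactly two vertices $i,j$, with $\sigma_i+\sigma_j=\sigma_u+\sigma_v$. Reducing modulo $2\nu$ gives $i+j=u+v$, and then $i^2+j^2=u^2+v^2$. Therefore

$$\text{the subsets of }V\cup E\text{ with sum }t\text{ are exactly the triples }\{u,v,uv\}. \tag{3}$$

Let $W=t+w(V)+w(E)+S$. Add filler items of sizes $W,W+1,\dots,W+S$, and put $s=W+w(E)+kH+S$. A set with sum $s$ contains exactly one filler. It contains all edges, since one edge outweighs all vertices, and so it contains exactly $k$ vertices. Conversely, any $k$ vertices can be completed in this way to a set with sum $s$.

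The fillers exceed $t$. By (3), the answer to SSA is yes exactly when the graph has an independent set of size $k$. All numbers are polynomial in $\nu$. □

The fractional part of $x^*$ will be the same in every instance. It is supported on a set $F=F_1\cup F_2\cup F_3$ of twelve *light* items, which carry two vectors $\varphi$ and $\xi$.

| class | number of items | $\varphi_f$ | $\xi_f$ |
|---|---|---|---|
| $F_1$ | 7 | 1 | 5/8 |
| $F_2$ | 3 | 6 | 3/8 |
| $F_3$ | 2 | 9 | 1/2 |

We have $\varphi(F)=43$ and $\varphi\xi=20+\frac18$. The *type* of a set $T\subseteq F$ is $(|T\cap F_1|,|T\cap F_2|,|T\cap F_3|)$. The sets with $\varphi(T)=20$ and the set $F$ itself have the types

$$(2,3,0),\qquad(5,1,1),\qquad(2,0,2),\qquad(7,3,2). \tag{4}$$

Up to sign, the differences between these types are $(3,-2,1)$, $(0,3,-2)$, $(5,0,2)$, $(3,1,-1)$, $(2,2,1)$ and $(5,3,0)$. Hence

$$\text{no two types in (4) agree in one class and differ by exactly 1 in another.} \tag{5}$$

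The next proposition shows that an inequality cutting off $\xi$ must behave like $\varphi x\le20$.

**Proposition 3.** *Let $\pi\in\mathbb R^F_+$ and $\mu=\max\{\pi(T):\varphi(T)\le20\}$, and suppose that $\Delta=\pi\xi-\mu>0$. Then $\pi_f\ge8\Delta$ for all $f\in F$, and $\pi(T)\le\mu-8\Delta$ whenever $\varphi(T)\le19$.*

**Proof.** Consider a nonnegative integer vector on $F$ whose entries within each class differ by at most 1. Suppose that its three class sums are the sum of $r$ types. Then the vector is the sum of $r$ sets of those types. To see this, list each class cyclically, starting with the items that have the larger entry, and give consecutive blocks of the list to the $r$ sets.

We apply this to the following vectors.

| vector | class sums | decomposition |
|---|---|---|
| $8\xi-\chi^{\{f\}}$, $f\in F_1$ | $(34,9,8)$ | $6(5,1,1)+(2,3,0)+(2,0,2)$ |
| $8\xi-\chi^{\{f\}}$, $f\in F_2$ | $(35,8,8)$ | $7(5,1,1)+(0,1,1)$ |
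| $8\xi-\chi^{\{f\}}$, $f\in F_3$ | $(35,9,7)$ | $7(5,1,1)+(0,2,0)$ |
| $8\xi+\chi^T$, $T$ of type $(7,2,0)$ | $(42,11,8)$ | $8(5,1,1)+(2,3,0)$ |
| $8\xi+\chi^T$, $T$ of type $(7,0,1)$ | $(42,9,9)$ | $8(5,1,1)+(2,1,1)$ |

Every type in the last column has $\varphi$-value at most 20. The first three lines give $8\pi\xi-\pi_f\le8\mu$, that is, $\pi_f\ge8\Delta$.

Now let $\varphi(T)\le19$. If $T$ misses an item $f\in F_1$, then $\pi(T)\le\mu-\pi_f\le\mu-8\Delta$. Otherwise $T$ is contained in a set of type $(7,2,0)$ or $(7,0,1)$, and the last two lines give $8\pi\xi+\pi(T)\le9\mu$. □

The idea of the reduction is as follows. Property (5) prevents lifting from producing $\varphi x\le20$ directly, whereas $\varphi x\le19$ is easy to produce. We add heavy items so that choosing a set $D$ with sum $s$ lowers the room for the light items from 20 to 19. Lifting can then start from $D$. The resulting inequality can be carried back to $x^*$ precisely when $D$ has no subset with sum $t$.

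**Theorem 1.** *LSP is $\Sigma_2^p$-complete, and it is NP-complete when $A$ and $d$ are given in unary. Both statements hold even if $A$ has 13 rows, $x^*$ is the unique optimal solution of (1), $8x^*$ is integral, and either some LCI is violated by $1/8$ or none is violated.*

**Proof.** Guess a row, $C$, $C_1$ and an order. By Proposition 1 the coefficients have polynomial length, so they can be computed with an NP oracle. Thus LSP is in $\Sigma_2^p$. For unary data they can be computed by dynamic programming, and LSP is in NP. For hardness we reduce from SSA.

*The knapsack row.* Let $h$ be the least integer with $2^h>s$. Besides $F$ there are the following *heavy* items, each with a signed size $\kappa_j$ and a penalty $\rho_j$.

| item | $\kappa_j$ | $\rho_j$ |
|---|---|---|
| $j\in J$ | $w_j$ | 0 |
| $g$ | $-t$ | 1 |
| $g'$ | $-(s-t)$ | 1 |
| $\ell_i^+$, $0\le i\le h$ | $2^i$ | 42 |
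| $\ell_i^-$, $0\le i\le h$ | $-2^i$ | 42 |
| $\ell^*$ | $-1$ | 42 |

We call the items in the last three lines the *ladder*. For a heavy item put $y_j=x_j$ if $\kappa_j>0$ and $y_j=1-x_j$ if $\kappa_j<0$. We say that $j$ is *flipped* if $y_j=1$. With $M=45+\sum_j\rho_j$, the row is

$$2\varphi x_F+M\kappa y+\rho y\le41. \tag{6}$$

In the variables $x$ this is a knapsack constraint. A light item has weight $2\varphi_f$, a heavy item has weight $|M\kappa_j+\rho_j|$, and $b$ is 41 plus the total weight of the items with $\kappa_j<0$. Every weight is at least 2. Every weight is also at most $b$, since the negative ladder items alone give $b\ge M2^h+42$.

Write a 0–1 point as $(T,y)$, where $T$ is its set of light items. By the choice of $M$ and $\rho$, the points of $X$ are exactly those of the following three kinds.

- **(K1)** $\kappa y\le-1$, and $T$ is arbitrary.
- **(K2)** $\kappa y=0$, no ladder item is flipped, $y_g+y_{g'}\le1$, and $\varphi(T)\le20$.
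- **(K3)** $\kappa y=0$, no ladder item is flipped, $y_g=y_{g'}=1$, and $\varphi(T)\le19$.

Let $x^*$ be the point with $x_F^*=\xi$ and $y=0$. It satisfies (6), because $2\varphi\xi<41$.

*The other rows.* Fix a spanning tree of the complete bipartite graph between $F_1$ and $F_2$, and a set $U$ of four items of $F_1$. Add the twelve rows

$$x_u+x_v\le1\ \ (uv\text{ in the tree}),\qquad x(U)+x_f\le3\ \ (f\in F_3),\qquad x(F_3)\le1.$$

If all of them are tight, then $x$ equals some $\lambda$ on $F_1$, $1-\lambda$ on $F_2$ and $3-4\lambda$ on $F_3$, and $6-8\lambda=1$. So they are all tight exactly when $x_F=\xi$. Let the objective be the sum of their left-hand sides minus $\sum_jy_j$. Then $x^*$ is the unique optimal solution of (1), and hence an extreme point.

Each of the twelve rows, together with the bounds, describes an integral polytope. None of them can therefore have a violated LCI, and only (6) matters. The construction takes polynomial time, and its numbers are polynomial in $s$ and $|J|$.

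*A solution of SSA gives a violated LCI.* Let $D$ be a solution. Fix $x_j=0$ for $j\in J\setminus D$ for the moment, and consider

$$\varphi x_F+24\,\kappa y+y_g\le20. \tag{7}$$

At a point of kind (K1) the left-hand side is at most $43-24+1=20$. At a point of kind (K3) it is at most $19+1$. At a point of kind (K2) we have $y_g=0$, since otherwise the flipped items of $D$ would have sum $t$. So (7) is valid.

Let $C_1$ consist of two items of $F_1$, and let $\bar y$ flip exactly $D\cup\{g,g'\}$. Let $C$ be the set with incidence vector $(F_2\cup C_1,\bar y)$. At $C$ the left-hand side of (6) is 42. All weights are at least 2, so $C$ is a minimal cover. At $C$ the left-hand side of (7) is 21, and the items of $C_1$ have coefficient 1.

We now list the items in lifting order, each with a witness $(T,y)$.

1. For $f\in C_1$, and then for the other $f\in F_1$, take $y=\bar y$. Take $T=F_2\cup(C_1\setminus\{f\})$ in the first case and $T=F_2\cup\{f\}$ in the second.
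2. For $f\in F_2$, take $y=\bar y$ and $T=F_1\cup(F_2\setminus\{f\})$.
3. For $f\in F_3$, take $y=\bar y$ and a set $T$ of type $(4,1,1)$ that contains $f$.
4. The ladder follows in the order $\ell^*,\ell_0^-,\ell_0^+,\ell_1^-,\ell_1^+,\dots$. Take $T=F$, and obtain $y$ from $\bar y$ by also flipping $\{\ell^*\}$ for the item $\ell^*$, $\{\ell_i^-,\ell_0^+,\dots,\ell_{i-1}^+\}$ for the item $\ell_i^-$, and $\{\ell_i^+,\ell_i^-,\ell^*\}$ for the item $\ell_i^+$.
5. For $j\in D\cup\{g'\}$, take $T=F$. Obtain $y$ from $\bar y$ by setting $y_j=0$ and flipping ladder items of total signed size $\kappa_j-1$. This is possible because $|\kappa_j-1|<2^{h+1}$.
6. For $g$, take $y=0$ and any $T$ with $\varphi(T)=20$.

The points in steps 1–3 are of kind (K3) with $\varphi(T)=19$. Those in steps 4 and 5 are of kind (K1) with $\kappa y=-1$ and $y_g=1$. The last point is of kind (K2). All of them are tight for (7). Each differs from $\chi^C$ in its own item and otherwise only in earlier items.

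By Proposition 1, (7) is an LCI of the row without $J\setminus D$. Up-lifting $J\setminus D$ gives an LCI of (6). These last variables vanish at $x^*$, so the violation is $\varphi\xi-20=1/8$.

*A violated LCI gives a solution of SSA.* Suppose that SSA has no solution and that some LCI of (6) is violated. Write it as

$$\pi x_F+\gamma y\le\gamma_0,$$

where $\pi\ge0$ by Proposition 1 and $\pi\xi>\gamma_0$. Define $\mu$ and $\Delta$ as in Proposition 3, and put $\eta=\gamma_0-\mu$. The points of kind (K2) with $y=0$ show that $\eta\ge0$, and the violation means that $\eta<\Delta$. So Proposition 3 applies.

We claim that the set $T$ of every tight point $(T,y)$ has one of the types (4).

For a point of kind (K1), $T$ maximizes $\pi$ over all subsets of $F$. Since $\pi>0$, we get $T=F$.

For a point of kind (K2), $T$ maximizes $\pi$ subject to $\varphi(T)\le20$. By Proposition 3, $\varphi(T)=20$.

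For a point of kind (K3), the flipped items of $J$ form a set $D$ with $w(D)=s$. By assumption some $D'\subseteq D$ has sum $t$. Hence $y=y^1+y^2$, where $y^1$ flips $D'\cup\{g\}$ and $y^2$ flips $(D\setminus D')\cup\{g'\}$. Each $y^i$ forms a point of kind (K2) with every light set of $\varphi$-value at most 20. Validity gives $\gamma y^i\le\eta$, and so

$$\pi(T)+\gamma y\le\mu-8\Delta+2\eta<\mu+\eta=\gamma_0.$$

Thus no point of kind (K3) is tight, and the claim is proved.

Now consider the order that defines the LCI. Let $f$ be the first light item, and let $f'$ be the first light item in a class other than that of $f$. By Proposition 1 both have witnesses. The witness for $f$ agrees with $\chi^C$ on $F\setminus\{f\}$. The witness for $f'$ differs from $\chi^C$ in $f'$, and it agrees with $\chi^C$ on the rest of the class of $f'$ and on all of the third class.

The types of the two witnesses therefore agree in the third class and differ by exactly 1 in the class of $f'$. This contradicts (5). Proposition 2 now gives both hardness statements. □

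Let $P_L$ be the set of points of $[0,1]^N$ that satisfy a given row and all of its LCIs.

**Corollary 1.** *Maximizing a linear function over $P_L$ is $\Sigma_2^p$-hard under polynomial Turing reductions. It is NP-hard under such reductions when $a$ and $b$ are given in unary.*

**Proof.** By Proposition 1, $P_L$ is defined by inequalities of polynomial length. For such polyhedra, separation reduces in polynomial time to optimization [9, Theorem 6.4.9]. In the proof of Theorem 1, $x^*$ lies in the polytope $P_L$ of row (6) exactly when the answer to SSA is no. □

By comparison, optimization over $P$ needs only an NP oracle, and it takes polynomial time for unary $a$ and $b$. In both encodings the relaxation is thus harder than the problem it relaxes, unless the polynomial hierarchy collapses.

## 3. Separation of simple LCIs is strongly NP-complete

Without down-lifting the coefficients are smaller than $n$, and the separation problem is in NP by Zemel's algorithm [18]. Plain covers can be separated in pseudo-polynomial time, and so can $P$ itself, see [13]. Simple LCIs cannot, unless P = NP.

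**Problem LSP1**

*Input:* $(A,d,c)$ and an optimal extreme point $x^*$ of (1).

*Output:* Does some row of $(A,d)$ have a simple LCI that is violated by $x^*$?

**Theorem 2.** *LSP1 is strongly NP-complete, even if all rows but one have 0–1 coefficients.*

**Proof.** We reduce from vertex cover. Given a graph $(V,E)$ and $1\le k<|V|$, let $J=V\cup E$ and define $w$ and $t$ by (2). Note that $w_j\le t-1$. Add a set $U$ of $t$ items with $w_u=1$. The knapsack row is

$$2t\,wx+x(U)\le2t^2. \tag{8}$$

By (3), its solutions are the sets with $wx\le t-1$ and the triples $\{u,v,uv\}$ with $uv\in E$. In particular, $U$ is a minimal cover.

Put $\varepsilon=1/(|J|t^2)$ and $x_j^*=\varepsilon$ for $j\in J$. On $U$ let $x^*$ take the constant value for which

$$wx^*=t-1+\left(k+\tfrac12\right)\varepsilon.$$

This value lies between 0 and $(t-1)/t$, and $x^*$ satisfies (8).

To make $x^*$ an extreme point, note that its components are multiples of $1/q$, where $q=2|J|t^3$. Introduce variables $z_0,\dots,z_q$ and the rows

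$$\sum_{i\ne l}z_i\le1\quad(0\le l\le q),\qquad x_j+\sum_{i=1}^{q(1-x_j^*)}z_i\le1\quad(j\in J\cup U).$$

These rows are all tight exactly when $x=x^*$ and every $z_i=1/q$. Take the sum of their left-hand sides as the objective, so that this point is the unique optimum. As before, the added rows have no violated LCI. The whole instance has polynomial size in unary.

Suppose that $R$ is an inclusionwise minimal vertex cover with $|R|\le k$. Then

$$wx-x(R)\le t-1$$

is valid for (8) and violated by $x^*$. Take $C=C_1=U$, and lift $J\setminus R$ before $R$. A witness for $j\in J\setminus R$ consists of $j$ and $t-1-w_j$ items of $U$. For $u\in R$, minimality gives an edge $uv$ with $v\notin R$, and $\{u,v,uv\}$ is a witness. By Proposition 1 the inequality is a simple LCI.

Conversely, let $\pi x\le\pi_0$ be a violated simple LCI with cover $C$. Feasible sets have at most $t-1$ items, so $1\le\pi_0=|C|-1\le t-1$. Also $0\le\pi_j\le\pi_0$ for all $j$.

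The $t$ sets $U\setminus\{u\}$ are feasible, and their average is at least $x^*$ on $U$. If one of them were not tight, integrality would give

$$\pi x^*\le\pi_0-1/t+\varepsilon|J|\pi_0<\pi_0.$$

So all of them are tight. Then $\pi$ is constant on $U$ and $\pi_0$ is a multiple of $t-1$. Hence $\pi_0=t-1$ and $\pi_u=1$ on $U$.

Item $j\in J$ together with $t-1-w_j$ items of $U$ is feasible, so $\pi_j\le w_j$. Let $R=\{j\in J:\pi_j<w_j\}$. By validity, $R$ meets every triple $\{u,v,uv\}$. Moreover,

$$t-1<\pi x^*\le t-1+\left(k+\tfrac12-|R|\right)\varepsilon,$$

so $|R|\le k$. Replacing each edge in $R$ by one of its ends gives a vertex cover of size at most $k$. □

## 4. A polynomially solvable case of the separation problem

The difficulty in Theorem 1 comes from insisting that the cut be derived from a cover. If any facet of $P$ is acceptable, the positive result of [14] does extend. The method is the known one of separating on the fractional support and then lifting, see [13]. We record its complexity for comparison.

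**Theorem 3.** *Let the number of rows in (1) be a constant $\alpha$, and let $x^*$ be an extreme point. For each row, $O(n^2)$ arithmetic operations suffice to decide whether $x^*$ lies in $P$ and, if it does not, to find a facet of $P$ that cuts it off.*

**Proof.** Restrict $x^*$ to the support of the row. Let $I$ be the set of components equal to 1 and $G$ the set of fractional components. Then $|G|\le\alpha$ and $a(I)\le b$.

Suppose first that $a(I)+a_f>b$ for some $f\in G$. Any minimal cover in $I\cup\{f\}$ contains $f$ and is violated. Up-lifting it gives a violated facet in $O(n^2)$ operations [18].

Otherwise $Q=\operatorname{conv}\{x\in\{0,1\}^G: a_Gx\le b-a(I)\}$ is full-dimensional, and $x^*\in P$ exactly when $x_G^*\in Q$. We can test this by enumeration in a constant number of operations. If $x_G^*\notin Q$, we obtain a violated facet $\pi x\le\pi_0$ of $Q$. Its coefficients are nonnegative integers bounded in terms of $\alpha$.

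Down-lift $I$, and then up-lift the remaining variables. Each step is feasible and adds an affinely independent tight point, so the result is a facet of $P$, see [15]. It is still violated by $x^*$.

Each down-lifting coefficient is at most $\pi(G)$. The sum of the coefficients after down-lifting, and hence the final right-hand side, is therefore $O(n)$. For each value up to this bound, keep the least weight of a set of variables lifted so far whose left-hand side has that value. This table yields the next lifting coefficient and can be updated in $O(n)$ operations. □

For a constant number of rows, then, covers can be separated in linear time and facets in quadratic time, while separating lifted covers is $\Sigma_2^p$-complete. We leave open the least number of rows for which Theorem 1 holds, and the complexity of LSP1 for a constant number of rows.

## References

[1] P. Berman, M. Karpinski, L.L. Larmore, W. Plandowski, W. Rytter, On the complexity of pattern matching for highly compressed two-dimensional texts, J. Comput. System Sci. 65 (2002) 332–350.

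[2] A. Caprara, M. Carvalho, A. Lodi, G.J. Woeginger, A study on the computational complexity of the bilevel knapsack problem, SIAM J. Optim. 24 (2014) 823–838.

[3] R. Chen, H. Zhu, The complexity of recognizing facets for the knapsack polytope, arXiv:2211.03311.

[4] W.-K. Chen, Y.-H. Dai, On the complexity of sequentially lifting cover inequalities for the knapsack polytope, arXiv:1811.10010.

[5] H. Crowder, E.L. Johnson, M.W. Padberg, Solving large-scale zero-one linear programming problems, Oper. Res. 31 (1983) 803–834.

[6] A. Del Pia, J. Linderoth, H. Zhu, On the complexity of separating cutting planes for the knapsack polytope, arXiv:2111.06556.

[7] A. Del Pia, J. Linderoth, H. Zhu, New classes of facets for complementarity knapsack problems, arXiv:2203.02873.

[8] C.E. Ferreira, On combinatorial optimization problems arising in computer systems design, Ph.D. Thesis, Technische Universität Berlin, 1994.

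[9] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[10] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Lifted cover inequalities for 0-1 integer programs: computation, INFORMS J. Comput. 10 (1998) 427–437.

[11] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Lifted cover inequalities for 0-1 integer programs: complexity, INFORMS J. Comput. 11 (1999) 117–123.

[12] D. Hartvigsen, E. Zemel, The complexity of lifted inequalities for the knapsack problem, Discrete Appl. Math. 39 (1992) 113–123.

[13] K. Kaparis, A.N. Letchford, Separation algorithms for 0-1 knapsack polytopes, Math. Program. 124 (2010) 69–91.

[14] D. Klabjan, G.L. Nemhauser, C. Tovey, The complexity of cover inequality separation, Oper. Res. Lett. 23 (1998) 35–40.

[15] G.L. Nemhauser, L.A. Wolsey, Integer and Combinatorial Optimization, Wiley, New York, 1988.

[16] L.J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 1–22.

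[17] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 23–33.

[18] E. Zemel, Easily computable facets of the knapsack polytope, Math. Oper. Res. 14 (1989) 760–764.
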